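\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Price of Stability for ReLU Networks\\ on a Slightly Curved Data Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data lie in a linear subspace, a ReLU network can be made constant in the normal directions at no cost in accuracy. We show that an arbitrarily small curvature $\kappa$ creates such a cost, and we determine it. For a smooth non-polynomial target, a network with one hidden layer of width $n$ and normal derivative at most $c\kappa^{-j}$ has error at least of order $n^{-(j+1)}$. On a generic nearly flat manifold of large codimension, we construct networks that come arbitrarily close to this order with normal derivative $O(\kappa^{1-j})$. Thus shallow networks can converge much faster on a curved manifold than on a flat one, and each additional order multiplies the normal derivative by $1/\kappa$. We also determine the effect of adding noise of size $n^{-s}$ in the exact normal directions, with infinitely many data. The minimizers are stable if $s<2$, and their normal variation is of order $\kappa^{1-\lfloor s\rfloor}$ for non-integer $s>2$.
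\end{abstract}

\section{Introduction}

High dimensional data are often modeled as samples from a manifold $\mathcal M\subset\R^d$ of small dimension $d_x$. ReLU networks adapt to this structure. They approximate smooth functions on $\mathcal M$ at rates governed by $d_x$, with the ambient dimension and the curvature entering the constants \cite{SCC,CJLZ,SH,CK}. A network is nevertheless defined on all of $\R^d$. How much its output changes when an input leaves $\mathcal M$ is measured by its normal derivative.

He, Tsai and Ward \cite{HTW} studied this derivative when $\mathcal M$ is a linear subspace. There it comes from a block of first-layer weights that clean data do not train; see also \cite{MYV,RW}. For linear networks, they proved that $N$ samples with normal noise of size $\sigma$ reduce it to $O(1/(\sigma\sqrt N))$. They also described a trade-off between accuracy and stability caused by adding noise in all directions, and suggested that noise adapted to the geometry could mitigate it.

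On a subspace, any such trade-off is a property of the training procedure. Deleting the untrained block makes the network perfectly stable and leaves its values on $\mathcal M$ unchanged. This raises two questions. Can stability still be had for free when $\mathcal M$ is slightly curved? If the noise is exactly normal, the data are unlimited and the loss is minimized exactly, does small noise produce a stable network?

Both answers are negative. Let $\kappa$ be the scale of the curvature and $n$ the width. Our results are the following.
\begin{enumerate}
\item A network with $L-1$ hidden layers and normal derivative at most $c_0\kappa^{-j}$ has error at least $c\,n^{-(j+1)(L-1)}$, unless the target is a polynomial of degree at most $j$ (Theorem~\ref{thm:lower}). No assumption is made on the weights or on the training.
\item For one hidden layer this bound is sharp.
\begin{itemize}
\item On generic curves, the error $O(n^{-(j+1)})$ is attained with normal derivative $O(\kappa^{1-j})$ for every $j\le d$ (Theorem~\ref{thm:curve}).
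\item In any dimension $d_x$, the same holds with error $O(n^{-(j+1)+\eta})$, for any $\eta>0$, on generic manifolds of sufficiently large codimension (Theorem~\ref{thm:upper}).
\item With no constraint on the normal derivative, the best order of convergence grows like $d^{1/d_x}$ (Corollary~\ref{cor:order}). On a subspace it is $2$.
\end{itemize}
\item Normal noise of size $\sigma=n^{-s}$ stabilizes the minimizers of the population loss if $s<2$. For non-integer $s>2$ their normal variation is of exact order $\kappa^{1-\lfloor s\rfloor}$ (Theorem~\ref{thm:noise}). The flatter the manifold is, the less stable they are.
\end{enumerate}

The rest of this section fixes the setting and works out a planar example. Section~\ref{sec:lower} contains the lower bound, Section~\ref{sec:upper} the constructions, and Section~\ref{sec:noise} the results on noise. Section~\ref{sec:summary} summarizes them and states their limits. The longer proofs are in the appendices.

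\subsection{The basic setting}

Let $d=d_x+d_y$ and $\Omega=[-1,1]^{d_x}$. Fix a map $F$ into $\R^{d_y}$ that is real analytic near $0\in\R^{d_x}$, with $F(0)=0$ and $F'(0)=0$. For small $\kappa>0$, the data manifold is $\mathcal M=\Gamma(\Omega)$, where
\[
\Gamma(x)=\bigl(x,\kappa^{-1}F(\kappa x)\bigr).
\]
It is a piece of unit size of the graph of $F$ magnified by $1/\kappa$. As $\kappa\to0$ it converges smoothly to the flat model of \cite{HTW}. The label of $\Gamma(x)$ is $g(x)$, where $g\in C_c^\infty(\R^{d_x})$ is fixed.

The columns of
\[
\nu(x)=\begin{pmatrix}-F'(\kappa x)^T\\ I\end{pmatrix}
\bigl(I+F'(\kappa x)F'(\kappa x)^T\bigr)^{-1/2}
\]
form an orthonormal basis of the normal space. For $|y|\le1$ put $\Gamma_y=\Gamma+\nu y$. The matrix $(\Gamma_y',\nu)$ equals $I+O(\kappa)$. Hence, for small $\kappa$, we have on $2\Omega$
\begin{equation}\label{eq:geom}
|w|\le2\bigl(|(\Gamma_y')^Tw|+|\nu^Tw|\bigr)\quad(w\in\R^d),
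\qquad
|\partial^\beta\Gamma_y|\le C_\beta\kappa^{|\beta|-1}\quad(|\beta|\ge1).
\end{equation}

We call $F$ \emph{$k$-free} if the vectors $\partial^\beta F(0)$, $2\le|\beta|\le k$, are linearly independent. This is the higher order form of the notion of a free map \cite{Nash,Gromov}. It is an open and dense condition on the Taylor coefficients of $F$ as soon as
\begin{equation}\label{eq:generic}
\binom{d_x+k}{k}\le d+1 .
\end{equation}
The word ``generic'' always refers to this condition.

We consider fully connected ReLU networks $f:\R^d\to\R$ with biases and hidden widths $n_1,\dots,n_{L-1}$, and we write $t_+=\max\{t,0\}$. Gradients are computed with $\mathrm{ReLU}'(0)=0$. Thus $\nabla f$ is the gradient of the affine function obtained by freezing the activation pattern. If $\mathcal M$ lies in no hyperplane, it is the classical gradient at almost every point of $\mathcal M$. The normal derivative is $\partial_\perp f=\nu^T\nabla f(\Gamma)$.

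Let $\|\cdot\|$ be the norm of $L^2(\Omega)$, and let $\mathcal F_n$ be the networks with one hidden layer of width $n$. The trade-off is described by
\[
\mathcal E_n(\Lambda)=\inf\bigl\{\|f\circ\Gamma-g\| : f\in\mathcal F_n,\ \|\partial_\perp f\|\le\Lambda\bigr\}.
\]
All statements are for $0<\kappa\le\kappa_0$, where $\kappa_0$ depends on $F$, $g$ and the fixed parameters of the statement. The constants $c_0$ and $C_0$ depend on the same quantities, but not on $\kappa$ or $n$. Limits in $n$ are taken with $\kappa$ fixed, and the implied constants in these limits may depend on $\kappa$.

\subsection{Warm up: a parabola}

Take $\Gamma(x)=(x,\kappa x^2)$ in the $(x,y)$-plane. On $\mathcal M$ the affine function $\psi_t=y/\kappa-2tx+t^2$ equals $(x-t)^2$. For $x,t\in[-1,1]$ we therefore have
\[
\bigl(\psi_t+3(x-t)\bigr)_+-\bigl(3(x-t)\bigr)_+=(x-t)_+^2\qquad\text{on }\mathcal M.
\]
So $\mathcal F_n$ contains the quadratic splines with about $n/2$ knots, and it approximates $g$ with error $O(n^{-3})$. On a line the best rate is $n^{-2}$.

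Between two kinks, however, $(f\circ\Gamma)''=2\kappa\,\partial_yf$. To improve on $n^{-2}$, the second derivative must be nearly correct on most of $\Omega$, and this forces $\partial_yf\approx g''/(2\kappa)$. Noise of size $\sigma$ charges about $\sigma/\kappa$ for this slope, while the slope saves about $n^{-2}$. One therefore expects noise to be ineffective when $\sigma n^2$ is small.

The example uses two different neurons with the same kink on $\mathcal M$. This is easy on a curve, where a kink is a point. For $d_x\ge2$ a kink is a hypersurface of $\mathcal M$, and in general it determines the hyperplane of its neuron. This is the main difficulty in Theorem~\ref{thm:upper}.

\section{Lower bounds for stable networks}\label{sec:lower}

In this section the depth is arbitrary, and $K=n_1n_2\cdots n_{L-1}$.

\paragraph{Prior works on curvature and on lower bounds.}
The closest earlier work is by Liu, He and Tsai \cite{LHT}. For local linear regression on curves and hypersurfaces, they found normal coefficients that are inversely proportional to the curvature, and they discussed their regularization by noise. A related competition between curvature and regularization occurs in locally linear embedding \cite{WW}. These results concern a single affine fit. Counting affine pieces along lines is a standard source of lower bounds on flat domains \cite{Tel,Yar,SS,PV}, where it gives the exponent $2(L-1)$. We combine these two ideas. Other known conflicts between robustness and accuracy or size use specially constructed distributions \cite{Tsi,Nak,LJZ} or the fitting of noisy labels \cite{BS}. Here the manifold is generic and the labels are exact.

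\subsection{Accuracy determines the gradient}

We use two classical facts.
\begin{itemize}
\item[(Z)] Let $V$ be a finite dimensional space of functions analytic near a compact cube. There is a constant $C$ such that, on each segment in the cube, each $u\in V$ either vanishes identically or has at most $C$ zeros. This follows from Gabrielov's uniform bound on the number of components of the fibers of a compact subanalytic set \cite{BM}.
\item[(S)] If $u\in C^i$ and $|u^{(i)}|\ge a>0$ on an interval, then the subset on which $|u|\le\epsilon$ has length at most $C_i(\epsilon/a)^{1/i}$; see \cite{CCW}.
\end{itemize}

\begin{lemma}\label{lem:jet}
Let $Q\subset\Omega$ be a cube, $\omega$ a unit vector, $i\ge1$ and $|y|\le1$. Let $\mathcal I\subset\R$ be an interval at distance at least $a>0$ from $\partial_\omega^ig(Q)$. For a network $f$, put
\[
Z=\{x\in Q:\ \nabla f(\Gamma_y(x))\cdot\partial_\omega^i\Gamma_y(x)\in\mathcal I\}.
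\]
Then $\|f\circ\Gamma_y-g\|\ge c\,a\,K^{-i}|Z|^{i+1/2}$, where $c>0$ depends only on $F$, $L$ and $i$.
\end{lemma}

\begin{proof}
For affine $\ell$, the function $\ell\circ\Gamma_y$ and its derivatives up to order $i$ have the form $u(\kappa x)$. Here $u$ belongs to a finite dimensional analytic space that contains the constants and does not depend on $\kappa$ or $y$. So (Z) applies with a uniform constant.

Fix a line parallel to $\omega$. On an interval where the signs in the first $l-1$ layers are constant, each pre-activation of layer $l$ has the form $\ell\circ\Gamma_y$. By induction, finitely many points cut the part of the line in $Q$ into at most $CK$ intervals with constant activation pattern. On each of them $f\circ\Gamma_y=\ell\circ\Gamma_y$, with $\nabla\ell=\nabla f$.

By (Z) again, $Z$ meets each of these intervals in a bounded number of intervals. There the error $e=f\circ\Gamma_y-g$ satisfies $|\partial_\omega^ie|\ge a$. By (S) and Fubini's theorem,
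\[
|Z\cap\{|e|\le\epsilon\}|\le CK(\epsilon/a)^{1/i}.
\]
Choose $\epsilon$ so that the right side equals $|Z|/2$. Then $\|e\|^2\ge\epsilon^2|Z|/2$.
\end{proof}

\begin{corollary}\label{cor:jet}
Let $f_n$ be networks of a fixed depth, and let $|y_n|\le1$. If $K_n^i\|f_n\circ\Gamma_{y_n}-g\|\to0$, then
\[
\nabla f_n(\Gamma_{y_n})\cdot\partial^\beta\Gamma_{y_n}\longrightarrow\partial^\beta g
\quad\text{in measure on }\Omega,\qquad 1\le|\beta|\le i .
\]
\end{corollary}

\begin{proof}
Each $\partial^\beta$ is a linear combination of operators $\partial_\omega^l$ with $l=|\beta|$. Given $a>0$, divide $\Omega$ into cubes on which $\partial_\omega^lg$ oscillates by at most $a$. On each cube, apply Lemma~\ref{lem:jet} to the two half-lines at distance $a$ from the range of $\partial_\omega^lg$.
\end{proof}

When $F=0$ the left side vanishes for $|\beta|=2$, and we recover the familiar barrier $K^{-2}$. When $\mathcal M$ is curved, the limiting equations can have solutions, but by \eqref{eq:geom} these are large.

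\subsection{Error estimate for a given normal derivative}

\begin{theorem}\label{thm:lower}
Let $j\ge1$, and suppose that $g|_\Omega$ is not a polynomial of degree at most $j$. There are $c_0,c>0$, depending only on $F,g,j,L$, such that for every network $f$ and every $|y|\le1$,
\[
\|\nu^T\nabla f(\Gamma_y)\|\le c_0\kappa^{-j}
\quad\Longrightarrow\quad
\|f\circ\Gamma_y-g\|\ge c\,K^{-(j+1)} .
\]
In particular, $\mathcal E_n(c_0\kappa^{-j})\ge c\,n^{-(j+1)}$ for all $n$.
\end{theorem}

\begin{proof}
Choose a cube $Q\subset\Omega$, a unit vector $\omega$ and $a>0$ with $|\partial_\omega^{j+1}g|\ge2a$ on $Q$. Put $H=1+\max|\nabla g|$ and $w=\nabla f(\Gamma_y)$. By Chebyshev's inequality, $|\nu^Tw|\le c_0\kappa^{-j}(2/|Q|)^{1/2}$ on at least half of $Q$.

Consider a point of this half. Either $\pm w\cdot\partial_l\Gamma_y\ge H$ for some $l$ and some sign, or \eqref{eq:geom} gives
\[
|w\cdot\partial_\omega^{j+1}\Gamma_y|
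\le C\kappa^j\bigl(\sqrt{d_x}\,H+c_0\kappa^{-j}(2/|Q|)^{1/2}\bigr)\le a ,
\]
provided $c_0$ and $\kappa_0$ are small. One of these $2d_x+1$ alternatives holds on a set of measure at least $|Q|/(4d_x+2)$. Lemma~\ref{lem:jet}, with $i=1$ or $i=j+1$, completes the proof.
\end{proof}

\section{Accurate networks with one hidden layer}\label{sec:upper}

We now show that every step of Theorem~\ref{thm:lower} is attained for $L=2$. The first step is a standard consequence of Fourier approximation and needs no freeness. Its proof is in Appendix~\ref{app:stable}.

\begin{proposition}\label{prop:stable}
For every $\eta>0$ there are $f_n\in\mathcal F_n$ such that
\[
\sup_{x\in\Omega,\,|y|\le1}|f_n(\Gamma_y(x))-g(x)|=O(n^{-2+\eta}),
\qquad \sup_\Omega|\partial_\perp f_n|\to0 .
\]
\end{proposition}

For the higher steps we lift polynomials in $x$ to affine functions on $\R^d$. Suppose that $F$ is $k$-free, and let $W$ be the span of $\partial^\beta\Gamma(0)$, $1\le|\beta|\le k$.

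\begin{lemma}\label{lem:lift}
Let $x'\in2\Omega$, and let $p$ be a polynomial of degree at most $k$. There is a unique affine function $E_{x'}p$ with gradient in $W$ such that $(E_{x'}p)\circ\Gamma$ and $p$ have the same derivatives up to order $k$ at $x'$. It is linear in $p$ and smooth in $x'$, and
\begin{equation}\label{eq:lift}
|\nabla E_{x'}p|\le C\sum_{|\beta|\ge1}\kappa^{1-|\beta|}|\partial^\beta p(x')| .
\end{equation}
If $p(x)=\pi(z)$ with $z=(x-x')/h$, $h\le1$ and $\deg\pi\le D\le k$, then for $x\in2\Omega$,
\begin{equation}\label{eq:scaled}
|\nabla E_{x'}p|\le C_\pi\kappa^{1-D}h^{-D},\qquad
|E_{x'}p(\Gamma(x))-\pi(z)|\le C_\pi(\kappa|x-x'|)^{k+1-D}|z|^D .
\end{equation}
The constants do not depend on $\kappa$ or $h$, and $C_\pi$ is bounded on bounded sets of polynomials.
\end{lemma}

\begin{proof}
As $\kappa\to0$, the vectors $\kappa^{1-|\beta|}\partial^\beta\Gamma(x')$, $1\le|\beta|\le k$, converge uniformly to a basis of $W$. So the equations $w\cdot\partial^\beta\Gamma(x')=\partial^\beta p(x')$ have a unique solution $w\in W$, and it satisfies \eqref{eq:lift}. Put $E_{x'}p(\bm x)=p(x')+w\cdot(\bm x-\Gamma(x'))$. By \eqref{eq:geom}, the derivatives of order $k+1$ of $(E_{x'}p)\circ\Gamma-p$ are at most $C\kappa^k|w|$. Taylor's formula now gives \eqref{eq:scaled}.
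\end{proof}

Let $G_x$ be the Taylor polynomial of $g$ of degree $j$ at $x$. By \eqref{eq:lift}, $|\nabla E_xG_x|\le C\kappa^{1-j}$. The gradients of the networks below converge to $\nabla E_xG_x$ near $\Gamma(x)$. Consequently, for large $n$, they satisfy
\begin{equation}\label{eq:grad}
|\nabla f_n(\Gamma(x)+v)|\le C_0\kappa^{1-j}\qquad\text{for all }x\in\Omega,\ |v|\le1/n .
\end{equation}

\subsection{Construction for $d_x=1$}

\begin{theorem}\label{thm:curve}
Let $d_x=1$, and let $F$ be $j$-free. There are $f_n\in\mathcal F_n$ that satisfy \eqref{eq:grad} for large $n$ and $\sup_\Omega|f_n\circ\Gamma-g|=O(n^{-(j+1)})$.
\end{theorem}

\begin{proof}
Take $k=j$, and put $\mathcal A_t=E_tG_t$ and $\psi_t=\frac{d}{dt}\mathcal A_t$. We have $(\mathcal A_t\circ\Gamma)^{(i)}(t)=g^{(i)}(t)$ for $i\le j$. Differentiating these identities gives $(\psi_t\circ\Gamma)^{(i)}(t)=0$ for $i<j$. Hence there is a constant $H>0$ with
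\[
|\psi_t(\Gamma(x))|\le C|x-t|^j\le\tfrac12H|x-t|,\qquad x,t\in\Omega .
\]
Divide $\Omega$ into $m$ equal intervals. By Carath\'eodory's theorem, the integral of $\psi_t$ over each interval is a sum of at most $j+2$ terms $\mu_i\psi_{t_i}$. The nodes $t_i$ lie in that interval, and the weights $\mu_i\ge0$ sum to $2/m$. With $x$ denoting the first input coordinate, define
\[
f=\mathcal A_{-1}+\sum_i\mu_i\Bigl[\bigl(\psi_{t_i}+H(x-t_i)\bigr)_+-\bigl(H(x-t_i)\bigr)_+\Bigr].
\]
Then $f\in\mathcal F_n$ for some $m$ comparable to $n$.

At $\Gamma(x)$ the network agrees with $\mathcal A_{-1}+\sum_{t_i<x}\mu_i\psi_{t_i}$. This differs from $\mathcal A_x=\mathcal A_{-1}+\int_{-1}^x\psi_t\,dt$ only through the interval containing $x$. Since $\mathcal A_x(\Gamma(x))=g(x)$, the error is $O(m^{-j-1})$. At $\Gamma(x)+v$, each neuron has the sign of $x-t_i$ unless $|x-t_i|=O(1/n)$. The exceptions have total weight $O(1/n)$, so $\nabla f=\nabla\mathcal A_x+O(1/n)$.
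\end{proof}

\subsection{Construction for $d_x>1$}

\begin{theorem}\label{thm:upper}
For every $d_x$, $j\ge1$ and $0<\eta\le1$ there is an integer $k=O(d_xj^2/\eta)$ with the following property. If $F$ is $k$-free, there are $f_n\in\mathcal F_n$ that satisfy \eqref{eq:grad} for large $n$ and
\[
\sup_\Omega|f_n\circ\Gamma-g|=O(n^{-(j+1)+\eta}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. A lifted polynomial is accurate only near its base point, so we use neurons whose hyperplanes cut small ellipsoidal caps off $\mathcal M$. Nested caps produce a spline of degree $j$ in a quadratic form. We use few centers and many nested caps at each center, which is why the exponent is not divided by $d_x$.

These splines have degree about $2j$ in $x$, and their coefficients diverge as the caps shrink. To obtain \eqref{eq:grad}, all terms of degree above $j$ must cancel. The next lemma makes this possible.

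A \emph{template} is a pair $(u,q)$, where $u$ is a positive definite quadratic form on $\R^{d_x}$ and $q$ is either $1$ or a linear form. Fix $\mu\in C_c^\infty((1,2))$ with $\mu\ge0$ and $\int\mu=1$. Define
\begin{equation}\label{eq:template}
p_t=q\,(t-u)^j,\qquad T_\beta(z)=\int_{t>u(z)}\partial^\beta p_t(z)\,\mu(t)\,dt .
\end{equation}
The functions $T_\beta$ are smooth and compactly supported. Since $p_t$ vanishes to order $j$ on $\{u=t\}$, we have $T_\beta=\partial^\beta T_0$ for $|\beta|\le j$. In contrast, the means of the higher components can be prescribed freely.

\begin{lemma}\label{lem:span}
Let $I=\{0\}\cup\{\beta:j<|\beta|\le2j+1\}$. As the template varies, the vectors $(\int T_\beta)_{\beta\in I}$ span $\R^I$.
\end{lemma}

\begin{proof}
Suppose that the coefficient vector of $\Pi(\xi)=\sum_{\beta\in I}\pi_\beta\xi^\beta$ is orthogonal to all of them. Start from $p_t=z_1^e(t-|z|^2)^j$ with $e\in\{0,1\}$, and compose this template with an invertible matrix $A$. A change of variables gives
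\[
\int\mu(t)\int_{|z|^2<t}\Pi(A^T\partial)\,p_t(z)\,dz\,dt=0 .
\]
By continuity this holds for every matrix $A$. Take $A^T=\omega e_1^T$ with $\omega\in\R^{d_x}$, and separate the terms by their degree in $\omega$. For each homogeneous part $\Pi_l$ of $\Pi$ we obtain
\[
\Pi_l(\omega)\int\mu(t)\int_{|z|^2<t}\partial_1^lp_t(z)\,dz\,dt=0 .
\]
Choose $e\equiv l\pmod2$. It remains to show that the double integral is nonzero. For $l=0$ it is positive.

Let $j<l\le2j+1$. On a chord $|z_1|\le a$ of the ball, $p_t$ restricts to $p(z_1)=z_1^e(a^2-z_1^2)^j$. The function $p^{(l-1)}$ is odd, so the integral over the chord is $2p^{(l-1)}(a)$. Now
\[
p(a+s)=(-1)^js^j(a+s)^e(2a+s)^j .
\]
Because $j\le l-1\le2j$, the coefficient of $s^{l-1}$ is nonzero and has the sign $(-1)^j$ for every $a>0$. Hence $\Pi=0$.
\end{proof}

\paragraph{Related work.}
It is elementary that exact polynomial input features turn ReLU units into splines, as in the warm up. Theorem~\ref{thm:upper} assumes no exact polynomial feature. Hyperplanes touching a manifold at prescribed points were studied by Kalai and Wigderson \cite{KW}. Our choice of coefficients follows the quasi-interpolation method of Strang and Fix \cite{SF} and of Maz'ya and Schmidt \cite{MS}. We apply it to the whole vector $(T_\beta)_{\beta\in I}$ in order to control the gradient off the manifold.

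\subsection{The trade-off and the role of the codimension}

Combining the preceding results gives the trade-off.

\begin{corollary}\label{cor:stair}
Suppose that $g|_\Omega$ is not a polynomial of degree at most $j$, and that $F$ is $k$-free with $k$ as in Theorem~\ref{thm:upper}. If $C_0\kappa^{1-j}\le\Lambda\le c_0\kappa^{-j}$, then
\[
c\,n^{-(j+1)}\le\mathcal E_n(\Lambda)\le O(n^{-(j+1)+\eta}).
\]
For $d_x=1$ one can take $k=j$ and $\eta=0$. For $j=1$ the displayed bounds hold for every $F$, every $\eta>0$ and every $0<\Lambda\le c_0/\kappa$.
\end{corollary}

Away from the transitions, the order of convergence is thus $2+\lfloor\log\Lambda/\log(1/\kappa)\rfloor$, up to $\eta$. The codimension determines how large the order can become.

\begin{corollary}\label{cor:order}
Let $k$ be the largest integer satisfying \eqref{eq:generic}, and let $F$ be $k$-free. Let $\alpha^*$ be the supremum of all $\alpha$ such that $\mathcal E_n(\infty)=O(n^{-\alpha})$ for every smooth $g$. If $d_x=1$, then $\alpha^*=d+1$. In general, if $k\ge4$, then
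\[
\frac{k}{16d_x}\le\alpha^*\le k+1 .
\]
For fixed $d_x$, both bounds are comparable to $d^{1/d_x}$.
\end{corollary}

\begin{proof}
There are more than $d$ multi-indices with $1\le|\beta|\le k+1$. So the map $w\mapsto(w\cdot\partial^\beta\Gamma(x))_\beta$ is never onto. Choose an interior point at which its rank is maximal, and a target whose derivatives at that point lie outside its range. They stay at a positive distance from the range on a neighborhood. Corollary~\ref{cor:jet} gives $\liminf n^{k+1}\mathcal E_n(\infty)>0$.

For $d_x=1$ we have $k=d$, and Theorem~\ref{thm:curve} gives the matching rate. In general, use \eqref{eq:first} in Appendix~\ref{app:upper} with $j=\lfloor k/4\rfloor$, $h=n^{-1/(4d_x)}$ and $m$ comparable to $\sqrt n$. The resulting order is $\min\{(j+1)/2,\ (k-2j-1)/(4d_x)\}\ge k/(16d_x)$. In both constructions the required smallness of $\kappa$ is independent of $g$.
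\end{proof}

By Theorem~\ref{thm:lower}, networks of depth $L$ with normal derivative at most $c_0/\kappa$ have order at most $2(L-1)$ for non-affine targets. In sufficiently large codimension, unconstrained networks with one hidden layer therefore converge faster than stable networks of any given depth.

\section{Noise in the normal directions}\label{sec:noise}

Let $X$ be uniform on $\Omega$. Let $Y$ be independent of $X$, with $|Y|\le1$ and a density bounded below by a positive constant on some ball $|y|\le y_0$. The tubular noise of \cite[Section~4.1]{HTW} is an example. For $0<\sigma\le1$ the population loss is
\[
J_\sigma(f)=\tfrac12\,\mathbb E\,|f(\Gamma_{\sigma Y}(X))-g(X)|^2 .
\]
There is no tangential noise and no sampling error. For small $\kappa$ the labels in the tube are also consistent.

We measure the normal variation by finite differences, in the spirit of the stability metric of \cite{HTW}. With $Y'$ an independent copy of $Y$, let
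\[
S_\sigma(f)^2=\sigma^{-2}\,\mathbb E\,|f(\Gamma_{\sigma Y}(X))-f(\Gamma_{\sigma Y'}(X))|^2 .
\]
Since the expectation is twice the mean conditional variance given $X$,
\begin{equation}\label{eq:SJ}
S_\sigma(f)^2\le4\sigma^{-2}J_\sigma(f).
\end{equation}

When $F=0$, $J_\sigma(f)$ is an average of clean losses of networks with shifted biases. Its infimum is then unchanged if we require $S_\sigma(f)=0$, whatever $\sigma$ and $n$ are. Curvature changes this.

\begin{theorem}\label{thm:noise}
Let $\sigma=n^{-s}$, and let $f_n\in\mathcal F_n$ satisfy $J_\sigma(f_n)\le\inf_{\mathcal F_n}J_\sigma+o(\sigma^2)$.
\begin{enumerate}
\item If $0<s<2$, then $S_\sigma(f_n)\to0$.
\item Let $j<s<j+1$ for an integer $j\ge2$. Suppose that $g|_\Omega$ is not a polynomial of degree less than $j$, and that $F$ is $k$-free for a sufficiently large $k=k(d_x,s)$. Then
\[
c_0\kappa^{1-j}\le\liminf_{n\to\infty}S_\sigma(f_n)\le\limsup_{n\to\infty}S_\sigma(f_n)\le C_0\kappa^{1-j}.
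\]
For $d_x=1$ one can take $k=j$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:noise}. The requirement $N\gg\sigma^{-2}$ on the sample size in \cite{HTW} thus has a counterpart for the width. On these manifolds, noise of size $\sigma$ starts to stabilize a shallow network at $n=\sigma^{-1/2+o(1)}$. Any fixed depth leaves a threshold of the same kind.

\begin{corollary}\label{cor:deep}
Fix $L\ge2$, $j\ge1$ and $s>(j+1)(L-1)$. Let $g$ be as in Theorem~\ref{thm:lower}, and let $F$ be $k$-free for a sufficiently large $k=k(d_x,s)$. Put $\sigma=n^{-s}$. If $f_n$ minimizes $J_\sigma$ up to $O(\sigma^2)$ among networks with $L-1$ hidden layers of width $n$, then with probability tending to one over $Y$,
\[
\|\nu^T\nabla f_n(\Gamma_{\sigma Y})\|>c_0\kappa^{-j}.
\]
\end{corollary}

\begin{proof}
For $n\ge2$ this class contains $\mathcal F_n$, because $t=t_+-(-t)_+$. Theorem~\ref{thm:upper}, with $\lceil s\rceil$ in place of $j$ and $\eta=1/2$, gives $J_\sigma(f_n)=O(\sigma^2)$. By Markov's inequality, $n^{(j+1)(L-1)}\|f_n\circ\Gamma_{\sigma Y}-g\|\to0$ in probability. Now apply Theorem~\ref{thm:lower}.
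\end{proof}

\section{Summary}\label{sec:summary}

On a curved data manifold, the normal coordinates carry polynomial features of small amplitude. A ReLU network can use them to exceed the order of approximation available on a flat domain. It cannot do so without a large normal derivative, and for one hidden layer each additional order costs a factor $1/\kappa$. The trade-off therefore holds for every training method. Normal noise selects a step of this trade-off, and the step is determined by the exponent $s$ in $\sigma=n^{-s}$.

The results have three limits. They concern one nearly flat analytic patch. They describe best approximations and near-minimizers, and we do not show that gradient descent finds the high order networks. Finally, the matching constructions are for one hidden layer, and for $d_x\ge2$ they need a large codimension. The exact order remains open for deeper networks, and for $d_x\ge2$ in a fixed codimension.

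\appendix

\section{Proofs for the constructions}

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

For small $\kappa$, the map $(x,y)\mapsto\Gamma_y(x)$ is $C^1$-close to the identity on a convex neighborhood of $\Omega\times\{|y|\le1\}$. So there is a smooth function $\bar g$, periodic on a large box in $\R^d$, with $\bar g(\Gamma_y(x))=g(x)$ on that set. Its normal derivative vanishes on $\mathcal M$.

Fix $0<\theta<\min\{\eta,1\}/(2d)$, and truncate the Fourier series of $\bar g$ at frequency $n^\theta$. The error in $C^1$ decays faster than any power of $n$. Each of the $O(n^{\theta d})$ remaining terms is a function of one linear form. Replace it by its piecewise linear interpolant with spacing $\delta$ comparable to $n^{\theta d-1}$. This uses at most $n$ neurons in total. Since $\sum_\xi|\xi|^2|\widehat{\bar g}(\xi)|<\infty$, the additional error is $O(\delta^2)$ in the value and $O(\delta)$ in the gradient. \qed

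\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $D=2j+2$. Steps 1 and 2 need only $k\ge D$. They involve a small parameter $h$ and an integer $m\ge1$, and we write $\varepsilon=h^{k+1-D}$. The implied constants are independent of $h$ and $m$.

\paragraph{Step 1: a polynomial model.}
By Lemma~\ref{lem:span}, there are $|I|$ templates, indexed by $a$, for which the matrix
\[
\Sigma(\xi)=\Bigl(\int T_\beta^a(z)e^{-z\cdot\xi}\,dz\Bigr)_{\beta\in I,\ a}
\]
is invertible at $\xi=0$. Let $e_0\in\R^I$ be the unit vector of the index $0$, and let $R(\xi)$ be the Taylor polynomial of degree $k$ of $\Sigma(\xi)^{-1}e_0$. Set $c^a=R_a(h\partial)g$. Each derivative of $c^a$ is bounded uniformly in $h\le1$.

We claim that for $|\beta|\le2j+1$,
\begin{equation}\label{eq:moments}
\sum_a\int T_\beta^a(z)\,c^a(x-hz)\,dz
=\mathbf 1_{|\beta|\le j}\,h^{|\beta|}\partial^\beta g(x)+O(h^{k+1}).
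\end{equation}
For $\beta\in I$, expand $c^a(x-hz)$ to order $k$ and use $\Sigma(\xi)R(\xi)=e_0+O(|\xi|^{k+1})$. For $1\le|\beta|\le j$, use $T_\beta^a=\partial^\beta T_0^a$, integrate by parts, and apply the case $\beta=0$ to $\partial^\beta g$.

Take centers $x'\in h^2\mathbb Z^{d_x}\cap2\Omega$, and write $z=(x-x')/h$ for $x\in\frac32\Omega$. We drop the index $a$ from $u,q,p_t$ and abbreviate
\[
{\sum}'(\cdots)=\sum_a\sum_{x'}h^{d_x}c^a(x')\,(\cdots).
\]
Fix $\rho_0\ge1$ such that $u(z)\ge4$ for $|z|\ge\rho_0$, for all the chosen templates. The terms with $|z|\le\rho_0$ have total absolute weight $O(1)$.

The points $z$ lie on a shifted lattice of spacing $h$, and the integrands in \eqref{eq:moments} form a bounded set in $C_c^\infty$. By Poisson summation, \eqref{eq:moments} remains true with its left side replaced by ${\sum}'T_\beta(z)$. Consider the polynomial
\[
P_x(\tilde x)={\sum}'\int_{t>u(z)}p_t\Bigl(\frac{\tilde x-x'}{h}\Bigr)\mu(t)\,dt ,
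\]
which has degree at most $2j+1$. We have $h^{|\beta|}\partial^\beta P_x(x)={\sum}'T_\beta(z)$. Therefore
\begin{equation}\label{eq:model}
P_x(\tilde x)=G_x(\tilde x)+O(h^{k+1})\qquad\text{for }|\tilde x-x|\le h .
\end{equation}

\paragraph{Step 2: an accurate network.}
Divide $[1,2]$ into $m$ equal intervals. On each of them, replace $\mu(t)\,dt$ by a quadrature rule with at most $j+1$ nodes $t_i$ and weights $\mu_i\ge0$ that is exact in degree $j$. The weights on one interval sum to $O(1/m)$. The rule integrates $(t-u)_+^j$ exactly except on the interval containing $u$. Hence
\begin{equation}\label{eq:quad}
\sum_i\mu_i\,q(z)\,(t_i-u(z))_+^j=T_0(z)+O(m^{-j-1})\qquad(|z|\le\rho_0).
\end{equation}

Put $U^-=H(1+|z|^2)^j$ and $U^+=U^-+q\,(t_i-u)^{j-1}$. The added term has degree at most $2j-1$, so we can fix $H$ such that $U^\pm\ge(1+|z|^2)^j$ for all $t_i\in[1,2]$. The polynomials $(t_i-u)U^\pm$ have degree $D$, they have the sign of $t_i-u$, and their difference is $p_{t_i}$. Let $\ell_i^\pm$ be their lifts by $E_{x'}$, with $z=(x-x')/h$, and define
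\[
f^{(1)}={\sum}'\sum_i\mu_i\bigl[(\ell_i^+)_+-(\ell_i^-)_+\bigr].
\]

For $|z|\ge\rho_0$ we have $(t_i-u)U^\pm\le-2c|z|^D$ with a fixed $c>0$. The constant in \eqref{eq:scaled} does not depend on $\kappa$. So for small $\kappa$ and all $x\in\Omega$,
\begin{equation}\label{eq:signs}
\begin{aligned}
\ell_i^\pm(\Gamma(x))&\le-c|z|^D &&\text{if }|z|\ge\rho_0,\\
\ell_i^\pm(\Gamma(x))&=(t_i-u(z))\,U^\pm(z)+O(\varepsilon) &&\text{if }|z|\le\rho_0 .
\end{aligned}
\end{equation}
In the first case the bracket in $f^{(1)}$ vanishes. In the second it equals $q\,(t_i-u)_+^j+O(\varepsilon)$. With \eqref{eq:quad} and \eqref{eq:model}, we conclude that
\begin{equation}\label{eq:first}
f^{(1)}\text{ has width }O(mh^{-2d_x}),\qquad
\sup_\Omega|f^{(1)}\circ\Gamma-g|=O(m^{-j-1}+h^{k+1-D}).
\end{equation}

\paragraph{Step 3: its gradient.}
Choose
\[
\theta=\min\Bigl\{\frac{\eta}{2d_x(j+1)},\ \frac1{5d_x(D+2)}\Bigr\},\qquad
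k=D+\Bigl\lceil\frac{j+1}{\theta}\Bigr\rceil,
\]
and put $h=n^{-\theta}$ and $r=h^{D+2}$. Take $m$ comparable to $nh^{2d_x}$, so that $f^{(1)}$ has width at most $n/2$. Then
\begin{equation}\label{eq:params}
\varepsilon\le n^{-(j+1)},\qquad 1/n\le r^{5d_x},
\end{equation}
and the error in \eqref{eq:first} is $O(n^{-(j+1)+\eta})$.

For $x\in\frac32\Omega$ define the affine function
\[
\mathcal A_x={\sum}'\int_{t>u(z)}E_{x'}\Bigl[p_t\Bigl(\frac{\cdot-x'}{h}\Bigr)\Bigr]\mu(t)\,dt .
\]
Let $x\in\Omega$ and $|v|\le1/n$. Each $\ell_i^\pm$ has gradient $O(h^{-D})$. By \eqref{eq:signs}, for large $n$ the neurons with $|z|\ge\rho_0$ are inactive at $\Gamma(x)+v$. The others have the sign of $t_i-u(z)$, unless $|t_i-u(z)|=O(\varepsilon+h^{-D}/n)$.

A pair of active neurons contributes the lift of $p_{t_i}$. This lift is a polynomial of degree $j$ in $t_i$, so the quadrature is exact for it. The only errors come from the intervals that meet the exceptional range of $t$. By \eqref{eq:params},
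\begin{equation}\label{eq:grad1}
\nabla f^{(1)}(\Gamma(x)+v)=\nabla\mathcal A_x+O\bigl(h^{-D}(\varepsilon+h^{-D}/n+1/m)\bigr)=\nabla\mathcal A_x+O(h).
\end{equation}

The lifts in $\mathcal A_x$ have different base points, so $\nabla\mathcal A_x$ may still be large. Put $\mathcal B_x=\mathcal A_x-E_xG_x$. This affine function has three properties.
\begin{itemize}
\item[(i)] Its gradient is $O(h^{-D})$, and the map $x\mapsto\nabla\mathcal B_x$ has Lipschitz constant $O(h^{-D-1})$.
\item[(ii)] $\mathcal B_x(\Gamma(\tilde x))=O(\varepsilon)$ if $|\tilde x-x|\le h$.
\item[(iii)] $\mathcal B_x(\Gamma(\tilde x))=O(h^{-D})$ for all $\tilde x\in\Omega$.
\end{itemize}
For (i), use \eqref{eq:scaled} and note that $x$ enters $\mathcal A_x$ only through the limit of integration $u((x-x')/h)$. For (ii), Lemma~\ref{lem:lift} gives $\mathcal A_x\circ\Gamma=P_x+O(\varepsilon)$ and $(E_xG_x)\circ\Gamma=G_x+O(h^{k+1})$ on this ball, and \eqref{eq:model} applies. Property (iii) follows from (i) and (ii).

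\paragraph{Step 4: removing the excess gradient.}
We subtract $\mathcal B$ on much smaller caps, where by (ii) it hardly affects the values. For $x''\in r^4\mathbb Z^{d_x}\cap\frac32\Omega$ let $\ell_{x''}=E_{x''}[1-|\cdot-x''|^2/r^2]$. With $V_1$ the volume of the unit ball of $\R^{d_x}$, define
\[
f^{(2)}=\frac{r^{3d_x}}{V_1}\sum_{x''}\bigl[(\ell_{x''}+\mathcal B_{x''})_+-(\ell_{x''})_+\bigr].
\]
By \eqref{eq:params}, its width is $O(r^{-4d_x})=O(n^{4/5})$.

Let $x\in\Omega$, $|v|\le1/n$ and $\rho=|x-x''|/r$. By \eqref{eq:scaled} with degree $2$, we have $|\nabla\ell_{x''}|=O(r^{-2})$ and
\[
|\ell_{x''}(\Gamma(x)+v)-(1-\rho^2)|\le C(\kappa|x-x''|)^{k-1}\rho^2+O(r^3),
\]
with $C$ independent of $\kappa$. For small $\kappa$ the first term on the right is at most $\rho^2/4$.

If $|x-x''|\le h$, then $\mathcal B_{x''}(\Gamma(x)+v)=O(r^3)$ by (i), (ii) and \eqref{eq:params}. Otherwise $\rho^2\ge h^{-2D-2}$, and this value is $o(\rho^2)$ by (i) and (iii). For large $n$, both neurons at $x''$ are therefore inactive if $\rho\ge2$. If $\rho\le2$, both pre-activations equal $1-\rho^2+O(r^3)$.

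For $0\le b\le2$, the centers with $\rho\le b$ have total weight $b^{d_x}+O(r^3)$. Each bracket in $f^{(2)}$ is at most $|\mathcal B_{x''}|$ in absolute value. By (ii), $f^{(2)}\circ\Gamma=O(\varepsilon)$ on $\Omega$.

The centers with $|\rho-1|=O(r^3)$ have total weight $O(r^3)$, so they contribute $O(r^3r^{-2})$ to the gradient. Each other center contributes its weight times $\nabla\mathcal B_{x''}$ if $\rho<1$, and nothing if $\rho>1$. By (i),
\[
\nabla f^{(2)}(\Gamma(x)+v)=\nabla\mathcal B_x+O(rh^{-D-1}+r^3h^{-D}+r)=\nabla\mathcal B_x+O(h).
\]
For large $n$, the network $f_n=f^{(1)}-f^{(2)}$ belongs to $\mathcal F_n$ and has error $O(n^{-(j+1)+\eta})$. By \eqref{eq:grad1}, its gradient at $\Gamma(x)+v$ is $\nabla E_xG_x+O(h)$. This gives \eqref{eq:grad}. \qed

\section{Proofs for noisy data}

\subsection{A bound on the set where a neuron can switch}

A large gradient need not produce a large finite difference, because kinks may intervene. The next lemma rules this out. The first half of its proof is a standard argument; compare \cite[Section~3]{KM}.

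\begin{lemma}\label{lem:switch}
Let $V$ be a finite dimensional space of functions analytic near $\Omega$, and let $j\ge1$. There is $C$ such that for all nonzero $u\in V$ and all $0<\delta<1/2$,
\[
\Bigl|\Bigl\{x\in\Omega:\ |u(x)|\le\delta\max_{1\le|\gamma|\le j}|\partial^\gamma u(x)|\Bigr\}\Bigr|\le C\delta^{1/j}\log(1/\delta).
\]
\end{lemma}

\begin{proof}
It suffices to treat small $\delta$. After changing $\delta$ by a constant factor, we may replace the maximum by $|w|$, where $w=\partial_\omega^iu$ for one of finitely many pairs $(\omega,i)$ with $1\le i\le j$. If $w=0$, the set is the zero set of $u$, which is null. Otherwise normalize $\max_\Omega|w|=1$.

At each point of $\Omega$, some directional derivative of $w$, possibly of order zero, is nonzero. The pairs $(w,x)$ range over a compact set. So there are $c>0$ and finitely many operators $\partial_{\omega'}^{i'}$ such that $|\partial_{\omega'}^{i'}w(x)|\ge c$ for one of them, for all $w$ and $x$. By (Z), (S) and Fubini's theorem, there is $b>0$ with $|\{|w|\le\epsilon\}|\le C\epsilon^b$ for $\epsilon<c$. We may thus discard $\{|w|\le\delta^{1/b}\}$, which has measure $O(\delta)$.

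The rest of $\Omega$ is covered by $O(\log(1/\delta))$ sets $\{a\le|w|\le2a\}$. By (Z), each of them meets a line parallel to $\omega$ in a bounded number of intervals. By (S), the part of such an interval where $|u|\le2a\delta$ has length $O(\delta^{1/i})$. Integrate over the lines and sum over the levels.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

If $s<2$, Proposition~\ref{prop:stable} with $\eta<2-s$ gives $\inf J_\sigma=o(\sigma^2)$. The first statement follows from \eqref{eq:SJ}.

Let $j<s<j+1$. Use the network of Theorem~\ref{thm:upper} with $\eta=(j+1-s)/2$, or that of Theorem~\ref{thm:curve} if $d_x=1$. Its error on $\mathcal M$ is $o(\sigma)$. Since $\sigma\le1/n$, \eqref{eq:grad} bounds its error in the tube by $(C_0\kappa^{1-j}+o(1))\sigma$. Hence
\begin{equation}\label{eq:loss}
2J_\sigma(f_n)\le(C_0\kappa^{1-j}+o(1))^2\sigma^2=o(n^{-2j}).
\end{equation}
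With \eqref{eq:SJ}, this proves the upper bound, after enlarging $C_0$.

For the lower bound, pass to a subsequence along which $S_\sigma(f_n)$ tends to its limit inferior. Write
\[
\phi_n(x,y)=f_n(\Gamma_{\sigma y}(x)),\qquad w_n(x,y)=\nabla f_n(\Gamma_{\sigma y}(x)).
\]
By \eqref{eq:loss}, along a further subsequence $n^j\|\phi_n(\cdot,y)-g\|\to0$ for almost every $|y|\le y_0$. Corollary~\ref{cor:jet} and dominated convergence give
\begin{equation}\label{eq:conv}
w_n\cdot\partial^\gamma\Gamma_{\sigma y}\longrightarrow\partial^\gamma g
\quad\text{in measure on }\Omega\times\{|y|\le y_0\},\qquad1\le|\gamma|\le j .
\end{equation}

Choose $\beta$ with $|\beta|=j$ and $\|\partial^\beta g\|>0$. Since $(\Gamma_{\sigma y}',\nu)$ is close to the identity, we can write
\[
\partial^\beta\Gamma_{\sigma y}=\nu b+\Gamma_{\sigma y}'\tau .
\]
Here $b$ and $\tau$ are smooth functions of $(x,\sigma y)$, and $|b|+|\tau|\le C\kappa^{j-1}$ with $C$ independent of $\kappa$. By \eqref{eq:conv},
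\[
w_n\cdot\nu b\longrightarrow\Theta(x):=\partial^\beta g(x)-\tau(x,0)\cdot\nabla g(x)
\quad\text{in measure}.
\]
Because $j\ge2$, we have $\|\Theta\|\ge\frac12\|\partial^\beta g\|$ for small $\kappa$.

Take $\lambda=c\kappa^{1-j}$ with $c>0$ independent of $\kappa$ and so small that $|\lambda b|\le y_0/2$. For $|y|\le y_0/2$ put $\tilde y=y+\lambda b(x,\sigma y)$. Let $\ell$ be the affine function of a neuron of $f_n$, and let $u=\ell\circ\Gamma_{\sigma y}$. This function lies in the fixed space spanned by $1$ and the entries of $\Gamma$ and $\nu$. Replacing $y$ by $\tilde y$ changes the pre-activation by
\[
\sigma\lambda\,\nabla\ell\cdot\nu b=\sigma\lambda\,(\partial^\beta u-\tau\cdot\nabla u).
\]
If $u=0$, there is no change. Otherwise Lemma~\ref{lem:switch} shows that the sign can change only on a set of $x$ of measure $O(\sigma^{1/j}\log(1/\sigma))$.

Since $s>j$, we have $n\sigma^{1/j}\log(1/\sigma)\to0$. So all $n$ neurons keep their signs outside a set of $(x,y)$ whose measure tends to zero. It follows that
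\[
\frac{\phi_n(x,\tilde y)-\phi_n(x,y)}{\sigma}\longrightarrow\lambda\Theta(x)
\quad\text{in measure on }\Omega\times\{|y|\le y_0/2\}.
\]

For fixed $x$, the map $y\mapsto\tilde y$ has derivative $I+O(\sigma)$. For large $n$ it is injective, has Jacobian at least $1/2$, and takes values in $\{|y|\le y_0\}$, where the density of $Y$ is bounded below. Subtracting $\mathbb E\,\phi_n(x,Y)$ from both terms gives
\[
\int_{|y|\le y_0/2}|\phi_n(x,\tilde y)-\phi_n(x,y)|^2\,dy\le C\operatorname{Var}\phi_n(x,Y),
\]
where $C$ depends only on the law of $Y$. Integrate over $x$ and apply Fatou's lemma. This yields $\liminf S_\sigma(f_n)\ge c\lambda\|\Theta\|\ge c_0\kappa^{1-j}$. \qed

\end{document}
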